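# Minimax-Optimal Network Revenue Management with Demand Learning and Fair Resource-Consumption Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer who prices many products against shared inventories may care about balanced resource use as well as revenue. For this problem with unknown linear demand, Chen, Lyu, Wang and Zhou gave a polynomial-time policy with regret $\widetilde O(N^{5/2}\sqrt T)$ for $N$ products and $T$ periods. We show that the minimax regret is $\Theta(\min\{NT,N^2\sqrt T\})$, with no logarithmic gap. A polynomial-time policy attains this rate with $O(N\log T)$ price changes, and its guarantee does not depend on the number of resources. We also determine the rate when demand noise is independent across products. If each resource is spread over $q$ products, the rate is $\Theta(\min\{NT,N^2\sqrt{T/q}\})$, which can be as small as $N^{3/2}\sqrt T$. A polynomial-time policy attains this second rate up to an additive curvature-dependent term that is polylogarithmic in $T$.

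## 1. Introduction

In price-based network revenue management (NRM), a retailer sells $N$ products over $T$ periods, and each sale draws on $M$ resources that cannot be replenished. Demand usually has to be learned from sales. The retailer may also want consumption to be balanced, for example to treat suppliers fairly or to avoid overloading servers.

Chen et al. (2024) modeled these concerns by adding a concave regularizer of average resource consumption to the revenue. Their Theorem 1 gives a polynomial-time policy with regret $\widetilde O(N^{5/2}\sqrt T)$ under linear demand. They note that a factor $\sqrt N$ is given up for tractability. They also suggest, without a lower bound, that the remaining $N^2$ is necessary because the demand matrix has $N^2$ entries. To our knowledge, theirs is the best polynomial-time guarantee for this model.

This paper settles the minimax rate. The table treats the scale parameters as constants, as Chen et al. do. In it, $q\in[N]$ measures how many products share a resource, and $\lambda$ is the curvature of the revenue function.

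| Result | Noise across products | Regret | Computation |
|---|---|---|---|
| Chen et al. (2024) | arbitrary | $\widetilde O(N^{5/2}\sqrt T)$ | polynomial |
| Theorem 1 | arbitrary | $O(N^2\sqrt T)$ | polynomial |
| Theorem 3(a) | arbitrary | $\Omega(\min\{NT,N^2\sqrt T\})$ | any policy |
| Theorem 2(a) | independent | $O(N^2\sqrt{T/q})$ | exponential in $N$ |
| Theorem 2(b) | independent | $O(N^2\sqrt{T/q}+N^4\log^2(2T)/\lambda)$ | polynomial |
| Theorem 3(b) | independent | $\Omega(\min\{NT,N^2\sqrt{T/q}\})$ | any policy |

### 1.1 Main technical challenges

Two obstacles separate the earlier bound from the optimal one.

1. The usual optimal exploration methods are not convex programs here. An ellipsoidal confidence bonus makes price optimization nonconcave, and verifying a G-optimal design requires maximizing a convex quadratic over a convex body.
2. All $N$ demand functions must be accurate at once, on a continuum of prices, since an error in one of them can exhaust a resource. Direct union bounds over products, resources or periods introduce logarithms.

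### 1.2 Our contributions

First, we combine revenue, balancing and inventory into one concave function of the price, and we eliminate poor prices in phases. The surviving set always remains convex.

Second, we explore this set with a design that is tested only along random Gaussian directions. Each test is a linear optimization. Such a design need not be G-optimal, but passing the tests bounds its Gaussian width. It also bounds its largest leverage by $O(N/\log N)$, which absorbs the union bound over products.

Third, we prove matching lower bounds. Either a demand shock common to all products or a single bottleneck product forces regret $N^2\sqrt T$. With independent noise and widely shared resources, the rate falls to $N^{3/2}\sqrt T$, although there are still $N^2$ unknown parameters.

### 1.3 Related Works

**Revenue management with demand learning.** Miao et al. (2021) treat generalized linear demand, with regret $\widetilde O(N^{3.5}\sqrt T)$ as reported by Chen et al. Miao and Wang (2024) obtain $\widetilde O(N^{3.25}\sqrt T)$ for smooth nonparametric demand. Ao et al. (2026) obtain $O(\sqrt T)$ regret for resource-constrained pricing and match it in $T$ with a one-product example. Our lower bounds combine the uninformative-price idea of Broder and Rusmevichientong (2012) and Keskin and Zeevi (2014) with coordinatewise testing, as in Shamir (2013).

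**Balancing and knapsack constraints.** The regularized objective is due to Balseiro et al. (2021). We take the model, the penalty constant $C$, and the idea of repairing a least-squares estimate by a semidefinite constraint from Chen et al. (2024). Penalized objectives for bandits with knapsacks appear in Agrawal et al. (2016).

**Linear bandits and experimental design.** Phased elimination is standard (Lattimore and Szepesvári 2020, Chapter 22). Wang (2026) removes its logarithms by letting later phases fail with larger probability, and we use the same device. Gaussian-width designs computed through optimization oracles appear in Katz-Samuels et al. (2020) and Wagenmaker et al. (2021). Our exchange step follows Madan et al. (2019) and Bhaskara et al. (2023), and our initialization follows Kumar and Yıldırım (2005).

A recent preprint (arXiv:2612.40460) attains $O(d\sqrt T)$ for $d$-dimensional linear bandits with a linear optimization oracle, and it also uses a Gaussian comparison. These bandit results do not directly give ours. Revenue is quadratic in price, so linearizing it requires $d=\Theta(N^2)$ features with rewards of size $N$. This gives $N^3\sqrt T$, makes the oracle a nonconvex quadratic program, and leaves inventory untreated.

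### 1.4 Notations

Put $n=N+1$ and $\tilde p=(p^\top,1)^\top\in\mathbb R^n$. The rows of $A$ are $a_j^\top$, and $\|A\|_\infty=\max_j\|a_j\|_1$. Vector inequalities are entrywise. The symbol $\xi$ denotes a standard Gaussian vector in $\mathbb R^n$. In our theorems, $O(\cdot)$ hides only universal constants.

### 1.5 Organization

Section 2 gives the model and Section 3 the policy. Section 4 covers estimation and computation. Section 5 states the main results, and Section 6 concludes. All proofs are in the E-Companion.

## 2. Model Description and Assumptions

The retailer knows the consumption matrix $A\in\mathbb R_+^{M\times N}$ and the initial inventory $T\gamma$, where $\underline\gamma=\min_j\gamma_j>0$. The price set is $\mathcal P=[\underline p,\bar p]^N$, with $0\le\underline p<\bar p$.

In each period the retailer either posts $p_t\in\mathcal P$ or ends the season. A posted price generates the observed demand
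$$d_t=D(p_t)+\varepsilon_t,\qquad D(p)=\alpha+Bp,$$
where $(\alpha,B)$ is unknown. Write $r(p)=p^\top D(p)$, and let $\tau\le T$ be the number of selling periods. A policy $\pi$ must satisfy $\sum_{t\le\tau}Ad_t\le T\gamma$ almost surely. Its value is
$$J^\pi=\mathbb E\Big[\sum_{t\le\tau}r(p_t)+T\phi\Big(\frac1T\sum_{t\le\tau}Ad_t\Big)\Big].$$

### 2.1 Balancing Regularizer

**Assumption 1.** On $[0,\gamma]$, the known function $\phi$ is concave, is $L$-Lipschitz in $\|\cdot\|_\infty$, and takes values in $[0,\bar\phi]$.

This covers the weighted max-min, group max-min, range and load-balancing regularizers of Chen et al.

### 2.2 Model Assumptions and Performance Measure

Let $\mathcal F_{t-1}$ contain the earlier observations, the policy's random draws so far, and its decision in period $t$.

**Assumption 2.** At every price in $\mathcal P$, we have $d_t\in[0,\bar d]^N$ and $\mathbb E[\varepsilon_t\mid\mathcal F_{t-1}]=0$. Moreover, $B+B^\top\preceq0$.

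Chen et al. also require strict definiteness and a known bound $L_B$ on the Euclidean norms of the rows of $[B\,|\,\alpha]$. Theorem 1 needs neither, and it does not use the next assumption.

**Assumption 3.** Given $\mathcal F_{t-1}$, the coordinates of $\varepsilon_t$ are independent. Also, $M\le2^N$.

As in Chen et al., we take the fluid problem
$$J_D=T\max\{r(p)+\phi(AD(p)):\ p\in\mathcal P,\ AD(p)\le\gamma\}$$
to be feasible, and we let $p^*$ solve it. Define
$$\mathcal R(T)=J_D-J^\pi .$$
Their Proposition 1 shows $J_{\rm opt}\le J_D$, where $J_{\rm opt}$ is the best value of a feasible policy that knows $D$ and posts a price in every period. Our upper bounds therefore also hold for their regret $J_{\rm opt}-J^\pi$.

Finally, set $\bar r=N\bar p\bar d$ and $C=L+(\bar r+\bar\phi)/\underline\gamma$. Define
$$\sigma_1=\bar d\big(N\bar p+C\max_j\|a_j\|_1\big),\qquad \sigma_2=\bar d\big(\sqrt N\bar p+C\max_j\|a_j\|_2\big).$$
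Then $\sigma_2\le\sigma_1\le\sqrt N\sigma_2$.

## 3. Elimination-Type Algorithm with Demand Learning

**A penalized objective.** Let $\mathcal M$ be the set of affine maps $D'(p)=\alpha'+B'p$ with $B'+B'^\top\preceq0$ and $D'(\mathcal P)\subseteq[0,\bar d]^N$. This set is compact and convex, and it contains $D$. Define
$$\psi(v)=\max_{0\le s\le\gamma}\{\phi(s)-C\|v-s\|_\infty\},\qquad F_{D'}(p)=p^\top D'(p)+\psi(AD'(p)).$$
Write $F=F_D$ and $F^*=\max_{\mathcal P}F$. Since $\psi\ge\phi$ on $[0,\gamma]$, we have $F^*\ge F(p^*)\ge J_D/T$.

Our *termination rule* ends the season before $T$ exactly when some inventory level is below $\bar d\|A\|_\infty$. This guarantees feasibility.

**Lemma 1.** Every policy that follows the termination rule satisfies
$$\mathcal R(T)\le\mathbb E\sum_{t\le\tau}\Big(\frac{J_D}T-F(p_t)\Big)+\sigma_1+C\,\mathbb E\Big\|A\sum_{t\le\tau}\varepsilon_t\Big\|_\infty. \tag{1}$$
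Consequently,
$$\mathcal R(T)\le\mathbb E\sum_{t\le\tau}(F^*-F(p_t))+2\sigma_2\sqrt{NT}. \tag{2}$$

**Measuring errors.** Phase $k$ has a surviving price set $\mathcal P_k$, a finite set $\mathcal U_k$ of unit vectors, and a scale $w_k$. For an affine map $G$, put
$$\|G\|_{(k)}=\frac1{\bar d}\max_{u\in\mathcal U_k}\max_{p\in\mathcal P_k}|u^\top G(p)|.$$
The policy has three versions. In each, $\mathcal U_k$ consists of the nonzero vectors listed below, scaled to Euclidean length one. Versions 2 and 3 are used only under Assumption 3.

| Version | $\sigma$ | Vectors defining $\mathcal U_k$ | $w_k$ |
|---|---|---|---|
| 1 | $\sigma_1$ | $e_1,\dots,e_N$ | $\sigma_1$ |
| 2 | $\sigma_2$ | all $a_j$ and all vertices of $\mathcal P$ | $\sigma_2$ |
| 3 | $\sigma_2$ | all $a_j$, all $e_i$, and one point $c_k\in\mathcal P_k$ | $\sigma_2+\bar d\sum_i\max_{p,p'\in\mathcal P_k}(p_i-p_i')$ |

In every version, $U_k:=|\mathcal U_k|+1$ satisfies $2\le U_k\le e^n$.

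**Algorithm 1 (penalized phased elimination).** Set $\mathcal P_0=\mathcal P$, and let
$$\Delta_k=2^{-k}\sigma_1,\qquad K=\min\{k\ge0:\Delta_k\le\sigma n/\sqrt T\}.$$
For $k=0,\dots,K-1$:

1. Run Algorithm 2 on $\mathcal P_k$ to obtain a multiset $S_k$ of $3n$ prices.
2. Post each price of $S_k$ for $m_k=\lceil352^2\,n(K-k)w_k^2/\Delta_k^2\rceil$ consecutive periods.
3. Compute the ordinary least-squares affine fit $\hat D_k$ from this phase's data.
4. Choose $\check D_k\in\arg\min_{D'\in\mathcal M}\|D'-\hat D_k\|_{(k)}$, and put $\check F_k=F_{\check D_k}$.
5. Set $\mathcal P_{k+1}=\{p\in\mathcal P_k:\check F_k(p)\ge\max_{\mathcal P_k}\check F_k-\Delta_k/4\}$.

Afterwards, post one fixed price from $\mathcal P_K$. Throughout, stop at the horizon or when the termination rule applies.

Since $\sigma_1\le n\sigma$, we have $K\le\lceil\frac12\log_2T\rceil$. The price changes at most $3nK$ times.

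**Lemma 2.** For every $D'\in\mathcal M$, the function $F_{D'}$ is continuous and concave, and it varies by at most $\sigma_1$ on $\mathcal P$. Moreover,
$$|F_{D'}(p)-F(p)|\le w_k\|D'-D\|_{(k)}\qquad\text{for all }p\in\mathcal P_k.$$
Each $\mathcal P_k$ is compact and convex, and it contains a cube of side $2^{-k(k+3)/2}(\bar p-\underline p)$.

## 4. Demand and Reward Estimation

### 4.1 Choosing Test Prices via Gaussian Directions

For a multiset $S\subseteq\mathcal P_k$, define
$$\Lambda_S=\sum_{p\in S}\tilde p\tilde p^\top,\qquad h_S(x)=\max_{p\in\mathcal P_k}|x^\top\Lambda_S^{-1/2}\tilde p|.$$
Evaluating $h_S$ takes two linear optimizations over $\mathcal P_k$.

**Algorithm 2 (test prices for phase $k$).**

1. For $i=1,\dots,n$, choose a nonzero $y_i\in\mathbb R^n$ orthogonal to $\tilde p^{(1)},\dots,\tilde p^{(i-1)}$, and choose $p^{(i)}\in\arg\max_{p\in\mathcal P_k}|y_i^\top\tilde p|$. Let $S$ hold three copies of each $p^{(i)}$.
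2. Draw $\lceil4U_k\ln(4^{K+1}n^2)\rceil$ fresh independent copies of $\xi$. If all satisfy $h_S(\xi)\le\|\xi\|_2$, return $S$.
3. Otherwise, take a violating $\xi$ and add to $S$ a price attaining $h_S(\xi)$. From the enlarged multiset, delete a price of smallest leverage $\tilde p^\top\Lambda_S^{-1}\tilde p$. Go to step 2.

**Lemma 3.** Algorithm 2 keeps $\Lambda_S$ invertible and makes at most $4n\ln n$ exchanges. With probability at least $1-4^{-K}$, its output satisfies
$$\mathbb P_\xi\big(h_S(\xi)>\|\xi\|_2\big)\le\frac1{4U_k}. \tag{3}$$

For the analysis only, continue Algorithm 1 after period $\tau$ with $\varepsilon_t=0$ until all phases finish. This preserves the noise assumptions. Call phase $k$ *accurate* if $\max_{\mathcal P_k}|\check F_k-F|\le\Delta_k/8$.

**Lemma 4.** Given the earlier phases, phase $k$ is accurate with probability at least $1-2\cdot4^{-(K-k)}$.

### 4.2 Efficient Implementation

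We use the computational convention of Chen et al.: arithmetic is exact, and numerical error in solving convex programs is not tracked. Values and supergradients of $\phi$ are assumed computable in polynomial time.

Evaluating $\psi$ is a convex program. The set $\mathcal P_k$ is a box intersected with $k$ superlevel sets of known concave functions. By Lemma 2, the logarithm of the ratio of its outer and inner radii is $O(K^2+\log n)$. Linear and concave maximization over $\mathcal P_k$ therefore take polynomial time by the ellipsoid method (Grötschel et al. 1988).

Step 4 of Algorithm 1 is also a convex program. Its objective value and a subgradient come from $2|\mathcal U_k|$ linear optimizations over $\mathcal P_k$. Separation from $\mathcal M$ takes one eigenvalue computation and the extrema of $N$ affine functions on a box.

Versions 1 and 3 have $U_k\le N+M+2$. Apart from recording sales, they therefore use $\mathrm{poly}(N,M,\log T)$ time in total. Version 2 takes time exponential in $N$.

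## 5. Main Results

**Theorem 1.** Under Assumptions 1 and 2, Version 1 of Algorithm 1 runs in polynomial time, changes price $O(N\log T)$ times, and satisfies
$$\mathcal R(T)=O(\sigma_1N\sqrt T)=O\Big(\bar d\,\big(N\bar p+C\|A\|_\infty\big)\,N\sqrt T\Big)$$
for all $N,M,T\ge1$.

**Remark 1.** If $\bar d,\bar p,\bar\phi,L,\|A\|_\infty=O(1)$ and $\underline\gamma=\Omega(1)$, this bound is $O(N^2\sqrt T)$. For general parameters, the last term in Theorem 1 of Chen et al. is at least of order $\sqrt{N\ln(NT)}\cdot\sigma_1N\sqrt T$. The improvement therefore holds in every parameter regime.

**Theorem 2.** Suppose Assumptions 1–3 hold.

(a) Version 2 satisfies $\mathcal R(T)=O(\sigma_2N\sqrt T)$.

(b) If $(B+B^\top)/2\preceq-\lambda I$ for some $\lambda>0$, then Version 3 satisfies
$$\mathcal R(T)=O\big(\sigma_2N\sqrt T+\bar d^{\,2}N^4\log^2(2T)/\lambda\big).$$
It runs in polynomial time and does not need to know $\lambda$.

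For the lower bounds, let $\mathfrak C$ be the class of instances satisfying Assumptions 1 and 2 with
$$\mathcal P=[1,3]^N,\qquad\bar d=1,\qquad L,\bar\phi,\|A\|_\infty\le1,\qquad\underline\gamma\ge1/5.$$
For $q\in[N]$, let $\mathfrak C_q$ be the subclass that satisfies Assumption 3 and $\max_j\|a_j\|_2^2\le1/q$. The last condition holds, for example, when each resource is used equally by at least $q$ products.

**Theorem 3.** Let $c=1/12800$. For all $N,T\ge1$ and every policy, the following hold.

(a) Some instance in $\mathfrak C$ with $J_{\rm opt}=J_D$ has $\mathcal R(T)\ge c\min\{NT,N^2\sqrt T\}$.

(b) For each $q\in[N]$, some instance in $\mathfrak C_q$ has $\mathcal R(T)\ge c\min\{NT,N^2\sqrt{T/q}\}$.

These instances have $M=1$, $\phi=0$, $L_B=2$ and $(B+B^\top)/2\preceq-I/5$.

**Corollary 1.** The minimax regret is $\Theta(\min\{NT,N^2\sqrt T\})$ over $\mathfrak C$, and $\Theta(\min\{NT,N^2\sqrt{T/q}\})$ over $\mathfrak C_q$.

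Indeed, $\sigma_1=O(N)$ on $\mathfrak C$ and $\sigma_2=O(N/\sqrt q)$ on $\mathfrak C_q$. Every policy also has $\mathcal R(T)\le J_D=O(NT)$.

**Remark 2.** The loss in Theorem 3(b) comes from learning. Once $\min\{N,T\}$ exceeds a universal constant, the bound also holds, with $c/2$, against a policy that knows $D$ and follows the termination rule.

## 6. Conclusion

For NRM with linear demand learning and resource-consumption balancing, the minimax regret is of order $\min\{NT,N^2\sqrt T\}$, and polynomial-time computation costs only a constant factor. Under independent noise, sharing each resource among $q$ products reduces the square-root term by a factor $\sqrt q$.

We do not know whether the additive term in Theorem 2(b) can be removed in polynomial time. Our constants are large and unoptimized, and we have not tested the policy numerically.

---

# E-Companion

## EC.1. Some Useful Technical Lemmas

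**Lemma EC.1** (Boucheron et al. 2013, Theorem 5.5). If $h:\mathbb R^n\to\mathbb R$ is $b$-Lipschitz in the Euclidean norm, then
$$\mathbb Ee^{s(h(\xi)-\mathbb Eh(\xi))}\le e^{s^2b^2/2}\qquad\text{for all }s\in\mathbb R.$$
In particular, $\operatorname{Var}h(\xi)\le b^2$.

The next lemma is a classical convex-order comparison, written for our noise. Put $\rho=\sqrt{\pi/2}$.

**Lemma EC.2.** Condition on everything up to the choice of $S_k$. Let $z_t\in\mathbb R^n$ be fixed vectors, indexed by the periods of phase $k$, with $\sum_tz_tz_t^\top=I$. For $u\in\mathcal U_k$, put
$$X_u=\sum_t\frac{u^\top\varepsilon_t}{\bar d}\,z_t.$$
Then $\mathbb Ef(X_u)\le\mathbb Ef(\rho\xi)$ for every convex $f$ of at most exponential growth.

*Proof.* Let $Y\in[-1,1]$ have mean zero, let $g$ be standard normal, and let $\varphi$ be convex. Then
$$\mathbb E\varphi(Y)\le\tfrac12\big(\varphi(1)+\varphi(-1)\big)\le\mathbb E\varphi(\rho g).$$
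The first inequality bounds $\varphi$ by its chord. The second is Jensen's inequality given the sign of $g$, since $\mathbb E|\rho g|=1$.

Each $\varepsilon_{t,i}/\bar d$ is such a variable given $\mathcal F_{t-1}$. Hence, for $u=e_i$,
$$\mathbb E[\varphi(u^\top\varepsilon_t/\bar d)\mid\mathcal F_{t-1}]\le\mathbb E\varphi(\rho g).$$
Under Assumption 3, replacing the coordinates one at a time gives the same inequality for every unit vector $u$.

Now replace the coefficients in $X_u$ by independent variables $\rho g_t$, from the last period to the first. At each step, condition on $\mathcal F_{t-1}$ and average over the Gaussians already inserted. The resulting function of the current coefficient is convex, so the expectation cannot decrease. Finally, $\sum_tg_tz_t$ is standard Gaussian. ∎

## EC.2. Proofs Omitted in Section 3

### Proof of Lemma 1

Let $s_t$ attain the maximum defining $\psi(AD(p_t))$. With all sums over $t\le\tau$, put
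$$V=\sum Ad_t,\qquad Z=\sum s_t,\qquad E=\sum\varepsilon_t.$$
Since $\sum AD(p_t)=V-AE$, the triangle inequality gives
$$\sum\psi(AD(p_t))\le\sum\phi(s_t)-C\|V-Z\|_\infty+C\|AE\|_\infty.$$
Both $V/T$ and $Z/T$ lie in $[0,\gamma]$. Lipschitz continuity, concavity and $\phi(0)\ge0$ give
$$T\phi(V/T)\ge T\phi(Z/T)-L\|V-Z\|_\infty\ge\sum\phi(s_t)-L\|V-Z\|_\infty.$$
Combining these,
$$\sum r(p_t)+T\phi(V/T)\ge\sum F(p_t)+(C-L)\|V-Z\|_\infty-C\|AE\|_\infty. \tag{4}$$

If $\tau<T$, some resource $j$ has $V_j>T\gamma_j-\bar d\|A\|_\infty$, while $Z_j\le\tau\gamma_j$. Hence
$$\|V-Z\|_\infty\ge(T-\tau)\underline\gamma-\bar d\|A\|_\infty.$$
This inequality is trivial if $\tau=T$. Since $(C-L)\underline\gamma=\bar r+\bar\phi\ge J_D/T$, the middle term on the right of (4) is at least $(T-\tau)J_D/T-\sigma_1$. Taking expectations proves (1).

The vectors $\mathbf 1\{t\le\tau\}\varepsilon_t$ are martingale differences, so $\mathbb E\|E\|_2\le\bar d\sqrt{NT}$. Thus
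$$C\,\mathbb E\|AE\|_\infty\le C\max_j\|a_j\|_2\,\bar d\sqrt{NT}\le\sigma_2\sqrt{NT}.$$
Together with $\sigma_1\le\sqrt N\sigma_2$ and $J_D/T\le F^*$, this proves (2). ∎

### Proof of Lemma 2

The function $\psi$ is a partial maximum of a jointly concave function, so it is concave. It is also $C$-Lipschitz in $\|\cdot\|_\infty$. Since $B'+B'^\top\preceq0$, the function $F_{D'}$ is continuous and concave. On $\mathcal P$ we have $p^\top D'(p)\in[0,\bar r]$ and $AD'(p)\in[0,\bar d\|A\|_\infty]^M$. Hence $F_{D'}$ varies by at most $\sigma_1$.

For $G=D'-D$ and $p\in\mathcal P_k$,
$$|F_{D'}(p)-F(p)|\le|p^\top G(p)|+C\max_j|a_j^\top G(p)|.$$
In Version 1, Hölder's inequality bounds the right side by $\sigma_1\|G\|_{(k)}$. In Versions 2 and 3, the second term is at most $C\bar d\max_j\|a_j\|_2\|G\|_{(k)}$. The first term is bounded as follows.

- In Version 2, $p$ is a convex combination of vertices of Euclidean norm at most $\sqrt N\bar p$. So $|p^\top G(p)|\le\bar d\sqrt N\bar p\,\|G\|_{(k)}$.
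- In Version 3, $|p^\top G(p)|\le|c_k^\top G(p)|+\|p-c_k\|_1\|G(p)\|_\infty\le\bar d(\sqrt N\bar p+\|p-c_k\|_1)\|G\|_{(k)}$.

In both cases the total is at most $w_k\|G\|_{(k)}$.

Compactness and convexity of $\mathcal P_k$ follow by induction. Let $p'$ maximize $\check F_k$ on $\mathcal P_k$, and put $\beta=\Delta_k/(4\sigma_1)=2^{-k-2}$. Concavity and the variation bound give $(1-\beta)p'+\beta\mathcal P_k\subseteq\mathcal P_{k+1}$. Multiplying these ratios over the phases gives the stated cube. ∎

## EC.3. Proofs Omitted in Section 4

### Proof of Lemma 3

Since $\mathcal P_k$ has nonempty interior, each maximum in step 1 is positive. Rescale $y_i$ so that this maximum equals one, and let $Y$ have rows $y_i^\top$. The matrix $Y[\tilde p^{(1)}\cdots\tilde p^{(n)}]$ is triangular with diagonal entries $\pm1$. Initially, therefore, $\det(Y\Lambda_SY^\top)=3^n$.

Every $p\in\mathcal P_k$ has $\|Y\tilde p\|_\infty\le1$. By Hadamard's inequality, every multiset of size $3n$ satisfies $\det(Y\Lambda_SY^\top)\le(3n)^n$.

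By Cauchy–Schwarz, a price added in step 3 has $\tilde p^\top\Lambda_S^{-1}\tilde p>1$. Adding it more than doubles $\det\Lambda_S$, by the matrix determinant lemma. The $3n+1$ leverages of the enlarged multiset sum to $n$, so the deletion multiplies the determinant by more than $2/3$. Each exchange thus gains a factor of at least $4/3$. Invertibility is preserved, and there are at most $n\ln n/\ln(4/3)\le4n\ln n$ exchanges.

At most $1+4n\ln n\le4n^2$ multisets are tested, each with fresh draws. Given the past, a multiset violating (3) passes with probability at most
$$\Big(1-\frac1{4U_k}\Big)^{4U_k\ln(4^{K+1}n^2)}\le\frac{4^{-K}}{4n^2}.$$
A union bound finishes the proof. ∎

### Proof of Lemma 4

Condition on everything up to the choice of $S_k$, and suppose (3) holds. Write $h=h_{S_k}$, $\Lambda=\Lambda_{S_k}$, $U=U_k$ and $j=K-k\ge1$. The function $h$ is convex, positively homogeneous and $b$-Lipschitz, where
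$$b=\max_{p\in\mathcal P_k}\|\Lambda^{-1/2}\tilde p\|_2.$$

*Bounding $b$ and $\mathbb Eh(\xi)$.* We have $\mathbb Ee^{\|\xi\|_2^2/4}=2^{n/2}$. Since $n\ge2$ and $U\le e^n$, Markov's inequality gives
$$\mathbb P(\|\xi\|_2>3\sqrt n)\le2^{n/2}e^{-9n/4}\le\frac1{4U}.$$
Together with (3), this yields
$$\mathbb P(h(\xi)>3\sqrt n)\le\frac1{2U}. \tag{5}$$

A price attaining $b$ shows that $h(\xi)\ge b|g|$ for a standard normal $g$. For $x\ge0$, the inequality $(x+s)^2/2\le x^2+s^2$ gives
$$\mathbb P(|g|>x)\ge\sqrt{2/\pi}\;e^{-x^2}\int_0^\infty e^{-s^2}ds\ge\tfrac12e^{-x^2}.$$
Taking $x=3\sqrt n/b$ and comparing with (5), we obtain
$$b\le3\sqrt{n/\ln U}. \tag{6}$$
By (5), the median of $h(\xi)$ is at most $3\sqrt n$. A mean lies within one standard deviation of a median, so Lemma EC.1 gives $\mathbb Eh(\xi)\le3\sqrt n+b$.

*Bounding the least-squares error.* Put $z_t=(m_k\Lambda)^{-1/2}\tilde p_t$, so that $\sum_tz_tz_t^\top=I$. The least-squares formula gives
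$$\frac{u^\top(\hat D_k(p)-D(p))}{\bar d}=\frac{X_u^\top\Lambda^{-1/2}\tilde p}{\sqrt{m_k}}.$$
Hence $\|\hat D_k-D\|_{(k)}=\max_{u\in\mathcal U_k}h(X_u)/\sqrt{m_k}$.

For $s>0$, apply Lemma EC.2 to $f=e^{sh/\rho}$, and then apply Lemma EC.1. This gives
$$\mathbb E\exp\big(s[h(X_u)/\rho-\mathbb Eh(\xi)]\big)\le e^{s^2b^2/2}.$$
By Chernoff's bound and a union bound over $\mathcal U_k$, with probability at least $1-4^{-j}$,
$$\begin{aligned}\max_uh(X_u)&\le\rho\big(3\sqrt n+b+b\sqrt{2\ln U}+b\sqrt{2j\ln4}\big)\\&\le\rho\,(3+3.61+4.25+6)\sqrt{nj}\ \le\ 22\sqrt{nj}.\end{aligned}$$
The second line uses (6) and $U\ge2$.

*Passing to $\check F_k$.* Since $D\in\mathcal M$, the choice of $\check D_k$ gives $\|\check D_k-D\|_{(k)}\le2\|\hat D_k-D\|_{(k)}$. By Lemma 2 and the definition of $m_k$,
$$\max_{\mathcal P_k}|\check F_k-F|\le44\,w_k\sqrt{nj/m_k}\le\Delta_k/8.$$
Including the event that (3) fails, the failure probability is at most $4^{-K}+4^{-j}\le2\cdot4^{-j}$. ∎

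## EC.4. Proofs of Theorems 1 and 2

Running time and price changes were treated in Sections 3 and 4.2. Let $p^\circ$ maximize $F$ on $\mathcal P$. Let $\kappa$ be the first inaccurate phase, with $\kappa=K$ if all phases are accurate.

### Step I: Bounding the Gap on Surviving Prices

We claim that for every $k\le\kappa$,
$$p^\circ\in\mathcal P_k\qquad\text{and}\qquad F^*-F(p)\le\Delta_k\ \text{ for all }p\in\mathcal P_k. \tag{7}$$
Lemma 2 gives the case $k=0$. Suppose (7) holds at some $k<\kappa$. Accuracy gives
$$\check F_k(p^\circ)\ge F^*-\Delta_k/8\ge\max_{\mathcal P_k}\check F_k-\Delta_k/4,$$
so $p^\circ\in\mathcal P_{k+1}$. Every $p\in\mathcal P_{k+1}$ satisfies
$$F(p)\ge\check F_k(p)-\Delta_k/8\ge\check F_k(p^\circ)-3\Delta_k/8\ge F^*-\Delta_k/2.$$
This proves the claim. The sets are nested, so all prices from phase $\kappa$ onward lie in $\mathcal P_\kappa$. Therefore
$$\sum_{t\le\tau}(F^*-F(p_t))\le\sum_{k<\kappa}3nm_k\Delta_k+T\Delta_\kappa. \tag{8}$$

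### Step II: Bounding the Cost of a Failed Phase

By Lemma 4,
$$T\,\mathbb E\Delta_\kappa\le T\Delta_K\Big(1+\sum_{j\ge1}2\cdot4^{-j}2^j\Big)=3T\Delta_K\le3\sigma n\sqrt T.$$

### Step III: Bounding the Cost of Accurate Phases

If $K=0$, the sum in (8) is empty. Suppose $K\ge1$. Minimality of $K$ gives $\Delta_K>\sigma n/(2\sqrt T)$. It also gives $\sqrt N\sigma\ge\sigma_1>\sigma n/\sqrt T$, so $T>N$ and $\sigma_1\le\sigma\sqrt T$. Hence
$$\sum_{k<\kappa}3nm_k\Delta_k\le6\sigma n\sqrt T+3\cdot352^2n^2\sum_{k<\kappa}\frac{(K-k)w_k^2}{\Delta_k}. \tag{9}$$
Moreover,
$$\sum_{k<K}\frac{K-k}{\Delta_k}\le\frac1{\Delta_K}\sum_{j\ge1}j2^{-j}\le\frac{4\sqrt T}{\sigma n}.$$
In Versions 1 and 2 we have $w_k=\sigma$, so (9) is $O(\sigma n\sqrt T)$.

In Version 3, the function $F(p)+\lambda\|p\|_2^2$ is concave, so $F^*-F(p)\ge\lambda\|p-p^\circ\|_2^2$ on $\mathcal P$. By (7), for $k\le\kappa$ each coordinate varies by at most $2\sqrt{\Delta_k/\lambda}$ on $\mathcal P_k$. Thus
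$$w_k^2\le2\sigma_2^2+8\bar d^{\,2}N^2\Delta_k/\lambda,$$
and (9) is $O(\sigma_2n\sqrt T+\bar d^{\,2}N^4K^2/\lambda)$.

### Step IV: Putting Things Together

Substitute Steps II and III into (8), and apply (2). The remaining term $2\sigma_2\sqrt{NT}$ is at most $2\sigma N\sqrt T$. Since $n\le2N$ and $K=O(\log 2T)$, both theorems follow. ∎

## EC.5. Proof of Theorem 3

### Step I: A Testing Lemma

**Lemma EC.3.** Let $H,\ell,T$ be positive integers, and set
$$\delta=\tfrac1{20}\min\{1,(H^2/(\ell T))^{1/4}\}.$$
For $v\in\{\pm1\}^H$, put $\theta=\delta v/H$, and let $x^v$ satisfy $3\delta\le v_ix_i^v\le5\delta$ for all $i$. In each period, a learner who does not know $v$ chooses $x_t\in[-1,1]^H$ and observes $\ell$ independent Bernoulli variables of mean $\frac12+2\theta^\top x_t$. Then for some $v$,
$$\mathbb E_v\sum_{t\le T}\|x_t-x^v\|_2^2\ge\frac{HT\delta^2}2=\frac1{800}\min\{HT,H^2\sqrt{T/\ell}\}.$$

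*Proof.* Let $v$ and $v'$ differ only in coordinate $i$, with $v_i=1$. Put $R=\mathbb E_v\sum_t(x_{t,i}-x_i^v)^2$, and define $R'$ likewise under $v'$. We show that $R+R'\ge T\delta^2$.

We may assume $R<T\delta^2$. Minkowski's inequality then gives $\mathbb E_v\sum_tx_{t,i}^2\le36T\delta^2$.

All Bernoulli means lie in $[0.4,0.6]$. On that interval,
$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(a'))\le\frac{(a-a')^2}{a'(1-a')}\le5(a-a')^2.$$
The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le5\ell\Big(\frac{4\delta}H\Big)^2\cdot36T\delta^2=\frac{2880\,\ell T\delta^4}{H^2}\le0.018.$$
By Pinsker's inequality, the total variation distance is below $0.1$. Hence $\mathbb P_v(x_{t,i}\le0)+\mathbb P_{v'}(x_{t,i}>0)\ge0.9$ for each $t$. Each of these events causes squared error at least $9\delta^2$ under its own parameter. So $R+R'\ge8.1\,T\delta^2\ge T\delta^2$.

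Averaging over $v$ and summing over $i$ proves the lemma. ∎

In both families below, $M=1$, $\phi=0$, and the data known to the retailer do not depend on $v$. If a policy ends the season early, we define $x_t=0$ for $t>\tau$. The policy then determines a learner in Lemma EC.3.

### Step II: Instances with Ample Inventory

Take $H=N$, $A=\mathbf 1^\top/N$, $\gamma=1$ and $x=p-2\cdot\mathbf 1$. Let
$$d_{t,i}=\tfrac14(1-x_{t,i})+\tfrac12Y_{t,i},\qquad Y_{t,i}\sim\mathrm{Ber}(\tfrac12+2\theta^\top x_t).$$
Within a period, the $Y_{t,i}$ are either all equal ($\ell=1$) or independent ($\ell=N$). Demands lie in $[0,1]$, so the inventory constraint always holds.

Here $B=-\frac14I+\mathbf 1\theta^\top$, and $\|\mathbf 1\theta^\top\|_2=\delta\le1/20$. Thus $(B+B^\top)/2\preceq-I/5$. The intercepts lie in $[0.9,1.1]$ and the rows of $B$ have norm at most $0.3$, so $L_B=2$ is valid.

As a function of $x$, the revenue is
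$$r(x)=N-\tfrac14\|x\|_2^2+(2N+\mathbf 1^\top x)\,\theta^\top x.$$
Its unconstrained maximizer solves
$$x^v=4\delta v+2(\mathbf 1\theta^\top+\theta\mathbf 1^\top)x^v.$$
The matrix multiplying $x^v$ on the right has $\infty$-norm at most $4\delta\le1/5$. Hence $\|x^v\|_\infty\le5\delta$ and $\|x^v-4\delta v\|_\infty\le\delta$. So $x^v$ lies in the price box and meets the condition of Lemma EC.3. Posting it in every period shows that $J_{\rm opt}=J_D=Tr(x^v)$.

We have $r(x^v)-r(x)\ge\frac15\|x-x^v\|_2^2$. Since $r(0)\ge0$, crediting the policy with $r(0)$ in periods after $\tau$ can only raise its value. For some $v$, therefore,
$$\mathcal R(T)\ge\tfrac15\,\mathbb E_v\sum_{t\le T}\|x_t-x^v\|_2^2\ge\tfrac1{4000}\min\{NT,N^2\sqrt{T/\ell}\}.$$
Taking $\ell=1$ proves part (a). With $\ell=N$, the instances belong to every $\mathfrak C_q$. This proves part (b) for $q>N/2$, since $1/(4000\sqrt2)\ge c$.

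### Step III: Instances with a Bottleneck

Let $q\le N/2$, $H=N-q$ and $\ell=q$. The first $H$ products have prices $2+x_i$ and deterministic demands $\frac12-\frac14x_i$. The other $q$ products have prices $y_j\in[1,3]$ and demands
$$\tfrac14(3-y_j)+\tfrac12(1-Y_j),\qquad Y_j\sim\mathrm{Ber}(\tfrac12+2\theta^\top x)\ \text{independently}.$$
Only these last $q$ products use the resource, each at rate $1/q$. Set $\gamma=\frac14-4\delta^2\ge\frac15$.

The matrix $B$ differs from $-I/4$ by one block of operator norm $\delta\sqrt{q/H}\le1/20$. The intercepts again lie in $[0.9,1.1]$. The instances therefore belong to $\mathfrak C_q$ and satisfy the stated bounds on $B$ and $L_B$. Fluid feasibility is checked below.

Put $\mu=3q+2H$. Then
$$r(p)-\mu AD(p)=H-\tfrac14\|x\|_2^2-\sum_{j=1}^q\Big(\frac\mu q-y_j\Big)\Big(\frac{3-y_j}4+\frac14-\theta^\top x\Big).$$
Both factors in each summand are positive and decrease in $y_j$. Setting every $y_j=3$ therefore gives
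$$r(p)-\mu AD(p)\le\frac H2+2\delta v^\top x-\tfrac14\|x\|_2^2=\Gamma-\tfrac14\|x-x^v\|_2^2, \tag{10}$$
where $x^v=4\delta v$ and $\Gamma=H/2+4\delta^2H$.

At $x=x^v$ and $y=3\cdot\mathbf 1$, inequality (10) is an equality and $AD(p)=\gamma$. So the fluid problem is feasible, and $J_D=T(\Gamma+\mu\gamma)$.

Every feasible policy has $\mathbb E\sum_{t\le\tau}AD(p_t)=\mathbb E\sum_{t\le\tau}Ad_t\le T\gamma$. The right side of (10) equals $H/2>0$ at $x=0$, so we may add the periods after $\tau$ to obtain
$$J^\pi\le\mu\gamma T+\mathbb E\sum_{t\le\tau}\big(r(p_t)-\mu AD(p_t)\big)\le J_D-\tfrac14\,\mathbb E\sum_{t\le T}\|x_t-x^v\|_2^2.$$
By Lemma EC.3 and $H\ge N/2$, some $v$ has
$$\mathcal R(T)\ge\tfrac1{3200}\min\{HT,H^2\sqrt{T/q}\}\ge c\min\{NT,N^2\sqrt{T/q}\}.$$
This completes the proof of Theorem 3. ∎

**Proof of Remark 2.** In Step II, posting $p^*$ throughout has zero regret. In Step III, inequality (1) shows that posting $p^*$ under the termination rule has regret at most
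$$\sigma_1+C\sqrt{T/q}=O\big(N+N\sqrt{T/q}\big).$$
This is an $O(\min\{N,T\}^{-1/2})$ fraction of $\min\{NT,N^2\sqrt{T/q}\}$. Subtracting it from the lower bound proves the remark. ∎
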